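\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\hat{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{Bounding the false discoveries of batched Lasso knockoffs for any number of batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emery and Keich gain power in knockoff selection by splitting the $p$ features of a linear model into batches, constructing knockoffs and fitting the Lasso separately for each batch, and pooling the resulting competitions. Pooling forfeits the exchangeability on which false discovery rate (FDR) control rests, and an analysis that treats the batches separately loses a term proportional to their number. We ask whether this loss is real.

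We prove that for Lasso entry scores it is not. Suppose that the augmented Gram matrices have eigenvalues bounded away from zero, the number of knockoffs per feature is bounded, and the signal is at most polynomial in $p$. Then for every partition, with high probability, every reported list of $R$ features contains at most $(\alpha+\eps)R+O_\eps(\log^3p)$ false discoveries, where $\alpha$ is the nominal level. No sparsity is assumed. The bound allows data-driven tuning and, at an explicit cost, extending the data with an estimated noise level.

Finally, we show that batching can fail badly with other scores, even for an orthogonal design, and with Lasso scores for an ill-conditioned design.
\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta+\sigma z,\qquad z\sim N(0,I_n),
\end{equation}
where $X$ is a fixed $n\times p$ matrix with unit columns and an invertible Gram matrix $\Sigma=X^TX$. Feature $j$ is null if $\beta_j=0$. If a procedure reports $R$ features of which $V$ are null, its false discovery proportion is $V/(R\vee1)$, and the mean of this proportion is the FDR \cite{bh}. Barber and Cand\`es control the FDR by having each feature race an artificial knockoff to enter the Lasso path \cite{bc}. Conditional on the winning scores, the null races are independent coin flips, so the number of knockoff wins estimates the number of false discoveries.

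Emery and Keich extended the construction to $d$ knockoffs per feature \cite{ek} and combined it with the multiple competition of Emery et al.~\cite{ehnk}. Constructing all the knockoffs jointly can force them to resemble their originals, which costs power (see also \cite{lf}). They therefore proposed \emph{batching}: each batch of features gets its own knockoffs and its own Lasso fit, and all the competitions are then pooled. The null competitions are no longer independent across batches. Even so, their simulations show large gains in power with little sign of FDR inflation, apart from a small excess when every feature forms its own batch. They present batching as a heuristic.

One can analyze batching by applying a bound for independent coins, such as that of Katsevich and Ramdas \cite{kr}, in each of the $b$ batches and adding the results. This gives an additive error of order at least $b$. Similarly, the bound of Chen et al.\ for pseudo knockoffs \cite{chh}, where the null signs are independent within groups, replaces the usual $+1$ in the estimated FDR by the number of groups. Such bounds say nothing when $R$ is smaller than $b$. Yet this is where batching is used: many simulations in \cite{ek} have $b=p/5$ and a sparse model.

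Methods that add artificial variables for one feature at a time face the same difficulty. Xing et al.\ \cite{xzl} and Guan et al.\ \cite{gra} prove asymptotic FDR control for such methods by limiting the correlations among statistics built on least squares or ridge coefficients. The latter authors also obtain exact control by recalibrating their procedure, and Liu \cite{liu} studies a related filter based on the debiased Lasso. Zhang \cite{zhang} shows that marginal symmetry of the null scores alone gives no guarantee. We know of no result that covers pooled Lasso entry times, which depend on entire solution paths of $b$ different regressions.

Here we ask whether the number of batches really matters, and find that the answer depends on the scores. For general knockoff scores an error of order $b$ is unavoidable, even for an orthogonal design. For Lasso entry scores and well-conditioned Gram matrices the error is $O(\log^3p)$ for every partition. The reason is that slightly refreshing the noise changes few Lasso competitions, and competitions that survive such a change cannot be coordinated. We make the last statement precise with an exponential inequality for Gaussian vectors, which requires no information on how the scores of different features are related.

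\section{Selecting features with batched knockoffs}\label{sec:setup}

\subsection{The knockoffs and their Gram matrices}

Let $q=d+1$ and assume for now that $n\ge qp$. Fix a partition of $\{1,\dots,p\}$ into batches. Each feature $j$ has $q$ \emph{copies}, namely $X_j^0=X_j$ and the knockoffs $X_j^1,\dots,X_j^d$. Neither the partition nor the knockoffs depend on $y$. For a batch $I$, the augmented design $\hX^I$ consists of all $p$ original features and the knockoffs of the features in $I$. We use two properties of the construction in \cite[Section 3]{ek}.
\begin{enumerate}
\item[(B1)] The columns of $\hX^I$ are unit vectors. Two of them have inner product $\Sigma_{ij}$ if they are copies of features $i\ne j$, and $1-s_I$ if they are distinct copies of one feature. Here $0<s_I\le1$.
\item[(B2)] The columns of $\hX^I$ lie in $\col(X)\oplus U_I$, where the subspaces $U_I$ are orthogonal to $\col(X)$ and to one another.
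\end{enumerate}
Let $G^I$ be the Gram matrix of $\hX^I$. Our bound depends on the Gram matrices only through
\[
\eta=\min_I\lmin(G^I),
\]
which we assume is positive. The Lasso solutions are then unique. Since $\Sigma$ is a principal submatrix of $G^I$ and $s_I$ is an eigenvalue of $G^I$, we have $\eta\le\lmin(\Sigma)$ and $\eta\le s_I$.

To see when $\eta$ is large, take a coefficient vector $v$ for $\hX^I$ and let $\bar v\in\R^p$ be its sums over the copies of each feature. By (B1),
\begin{equation}\label{eq:quad}
v^TG^Iv=\bar v^T\Sigma\bar v-\frac{d}{q}s_I\|\bar v_I\|^2+s_I\sum_{j\in I}\sum_{k=0}^d(v_j^k-\bar v_j/q)^2 .
\end{equation}
The minimum of $\bar v^T\Sigma\bar v$ given $\bar v_I$ is $\bar v_I^T[(\Sigma^{-1})_{II}]^{-1}\bar v_I$. Hence the largest admissible $s_I$, which is found numerically in \cite{ek}, is
\[
s_0(I)=\frac{q/d}{\lambda_{\max}((\Sigma^{-1})_{II})}\wedge1\ \ge\ \lmin(\Sigma)
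\]
(compare \cite{gz} for one batch and \cite{gra} for singletons). At this value $G^I$ can be singular. We say that the knockoffs have \emph{slack} $\omega\in(0,1/2]$ if $s_I=(1-\omega)s_0(I)$ for all $I$. In that case the first two terms of \eqref{eq:quad} add up to at least $\omega\bar v^T\Sigma\bar v$, so for every partition and every $d$,
\begin{equation}\label{eq:slack}
\eta\ge\omega\lmin(\Sigma).
\end{equation}

\subsection{The scores and the competition}

Let $\hat\beta(\tau)$ minimize $\frac12\|y-\hX^Iv\|^2+\tau\|v\|_1$ over $v$. For $j\in I$, the score of copy $k$ is its entry time $Z_j^k=\sup\{\tau\ge0:\hat\beta_j^k(\tau)\ne0\}$, with $\sup\emptyset=0$. Write $Z_j^{(1)}\le\dots\le Z_j^{(q)}$ for the ordered scores and $r_j=\#\{k:Z_j^k\le Z_j^0\}$ for the rank of the original. We will see that the scores of a feature are almost surely distinct.

The competition of \cite{ehnk} has parameters $c=i_c/q$ and $\lambda=i_\lambda/q$, with integers $1\le i_c\le i_\lambda\le d$. Feature $j$ is an \emph{original win} if $r_j>q-i_c$, and then $W_j=Z_j^0$. It is a \emph{knockoff win} if $r_j\le q-i_\lambda$, and then $W_j=Z_j^{(m)}$, where $m>q-i_c$ is drawn from a distribution $\pi(\cdot\mid r_j)$ using independent randomness for each feature. The other features are ignored. All we need from the mirandom choice of $\pi$ is its equal coverage property,
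\begin{equation}\label{eq:cover}
\frac{c}{1-\lambda}\sum_{r\le q-i_\lambda}\pi(m\mid r)=1\qquad\text{for every }m>q-i_c .
\end{equation}
The features of all batches are sorted together by decreasing $W_j$, with ties broken arbitrarily. The procedure reports the original wins in the longest initial segment for which
\begin{equation}\label{eq:rule}
\frac{c}{1-\lambda}\cdot\frac{1+\#\{\text{knockoff wins}\}}{\#\{\text{original wins}\}\vee1}\le\alpha ,
\end{equation}
and reports nothing if there is no such segment.

\section{Bounding the number of false discoveries}

Throughout, $C$ denotes an absolute constant whose value can change from line to line.

\begin{thm}\label{thm:main}
Suppose that $y$ follows \eqref{eq:model} and that the knockoffs satisfy (B1), (B2) and $\eta>0$. For $\eps,\delta\in(0,1)$ let
\[
\Lambda=\log\frac{qp\,(2+\|X\beta\|/\sigma)}{\eta\eps\delta},\qquad R_0=\frac{Cq^{15}\Lambda^3}{\eta^5\eps^3}.
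\]
With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$ and all $(c,\lambda)$, the reported list satisfies
\[
V\le(\alpha+\eps)R+R_0 .
\]
\end{thm}

The number of batches and their sizes do not appear in the bound. Because it is simultaneous, the bound also holds when $(c,\lambda)$ is chosen from the data in any way, for example by the model-aware bootstrap of \cite{ek}. We prove the theorem in Section~\ref{sec:proof}, and first draw two consequences.

When $p<n<qp$, Emery and Keich follow \cite{bc} and append $qp-n$ zero rows to $X$. They append to $y$ as many independent $N(0,\hat\sigma^2)$ entries, where $\hat\sigma^2$ is the residual sum of squares divided by $n-p$.

\begin{cor}\label{cor:ext}
Theorem~\ref{thm:main} holds for the extended data with $\Lambda$ replaced by $\Lambda+\frac{dp}{(n-p)\delta}$.
\end{cor}

\begin{proof}
Let $Q$ be the law of the extended response, and let $P$ be its law when $\sigma$ is used in place of $\hat\sigma$. With $\xi=\hat\sigma^2/\sigma^2\sim\chi^2_{n-p}/(n-p)$,
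\[
\mathrm{KL}(Q\|P)=\frac{qp-n}{2}\,\E[\xi-1-\log\xi]\le\frac{qp-n}{n-p}=\frac{dp}{n-p}-1,
\]
because $\log x$ exceeds the digamma function at $x$ by at most $1/x$. Including the auxiliary randomness of the procedure does not change this divergence. Every event $A$ satisfies $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$. Now apply Theorem~\ref{thm:main} under $P$ with failure probability $\exp(-dp/((n-p)\delta))$.
\end{proof}

The next statement covers the three heuristics in the multi-knockoff-select procedure of \cite{ek} together: batching, extension, and the data-driven choice of $(d,c,\lambda)$.

\begin{cor}\label{cor:asy}
Fix $a>0$, $d_{\max}$ and a slack $\omega$. Let $p\to\infty$ with $n\ge(1+a)p$, $\lmin(\Sigma)\ge a$ and $\|X\beta\|/\sigma\le p^{1/a}$. For each $d\le d_{\max}$ construct batched knockoffs using any partition, extending the data if needed, and then select $(d,c,\lambda)$ by any rule. If $k_p/\log^3p\to\infty$, then uniformly over these problems,
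\[
\E\Big[\frac{V}{R\vee k_p}\Big]\le\alpha+o(1).
\]
In particular, the FDR is at most $\alpha+\PP(0<R<k_p)+o(1)$, and it is at most $\alpha+o(1)$ if lists shorter than $k_p$ are withheld.
\end{cor}

\begin{proof}
Fix $\eps$ and $\delta$. By \eqref{eq:slack}, Theorem~\ref{thm:main} or Corollary~\ref{cor:ext} applies to each $d$ with $R_0=O(\log^3p)$. Hence the expectation is at most $\alpha+\eps+O(\log^3p)/k_p+d_{\max}\delta$. Let $p\to\infty$ and then $\eps,\delta\to0$.
\end{proof}

\section{Adding up dependent competitions}

For independent competitions one multiplies factors $e^{f_j}$ with mean at most one and applies Markov's inequality, as in \cite{kr}. We need a substitute that works when each $f_j$ depends on all of the noise. Let $z,z''$ be independent $N(0,I_n)$ vectors, and for $\psi\in(0,\pi/2)$ define the refreshed noise
\begin{equation}\label{eq:refresh}
z'=z\cos\psi+z''\sin\psi .
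\end{equation}

\begin{lem}\label{lem:sum}
Let $\Pi_j$ be finitely many orthogonal projections with $\sum_j\Pi_j\preceq\kappa I_n$, and let $\E_j$ denote conditional expectation given $(I_n-\Pi_j)z$. Let $f_j$ be bounded measurable functions with $\E_je^{f_j(z)}\le1$. Then, with $K=\kappa\cot^2\psi$,
\[
\E\exp\Big(\frac1K\sum_j\E[f_j(z')\mid z]\Big)\le1 .
\]
\end{lem}

The proof sums Fisher information over subspaces, an idea familiar from entropy proofs of Brascamp--Lieb inequalities \cite{cc}.

\begin{proof}
Write $Sf(z)=\E[f(z')\mid z]$, a self-adjoint operator, and $\Ent(g)=\E[g\log g]-\E g\log\E g$. We use three standard facts about smooth positive functions $g$ of a standard Gaussian vector \cite[Chapter 5]{bgl}:
\begin{align}
\E[gf]&\le\Ent(g)+\E g\cdot\log\E e^f,\label{eq:dv}\\
\Ent(g)&\le\tfrac12\E\big[\|\nabla g\|^2/g\big],\label{eq:lsi}\\
\|\nabla Sg\|^2/Sg&\le2\cot^2\psi\,\{S(g\log g)-Sg\log Sg\}.\label{eq:rev}
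\end{align}
The first is the variational inequality for entropy, and the second is Gross' logarithmic Sobolev inequality. The third follows from $\nabla Sg=\cot\psi\,\E[z''g(z')\mid z]$ by applying \eqref{eq:dv}, conditionally on $z$, to linear functions of $z''$.

Let $F=K^{-1}\sum_jSf_j$ and $g=e^F/\E e^F$. Apply \eqref{eq:dv} and then \eqref{eq:lsi} to $Sg$, conditionally on $(I_n-\Pi_j)z$. As $\E_je^{f_j}\le1$, this gives
\[
\E[g\,Sf_j]=\E[f_j\,Sg]\le\tfrac12\E\big[\|\Pi_j\nabla Sg\|^2/Sg\big].
\]
Summing over $j$ and using \eqref{eq:rev},
\[
K\,\E[gF]\le\frac\kappa2\,\E\big[\|\nabla Sg\|^2/Sg\big]\le K\{\Ent(g)-\Ent(Sg)\}\le K\Ent(g).
\]
Therefore $\log\E e^F=\E[gF]-\Ent(g)\le0$.
\end{proof}

To pass from $z'$ back to $z$ we use the rotation argument of Maurey and Pisier \cite{pisier}.

\begin{lem}\label{lem:rot}
If $M$ is $L$-Lipschitz and $\ell>0$, then $\PP(|M(z')-M(z)|>L\psi\ell)\le2e^{-\ell^2/2}$.
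\end{lem}

\begin{proof}
By mollification we may assume that $M$ is smooth. Let $z_\phi=z\cos\phi+z''\sin\phi$. Its derivative $\dot z_\phi$ is standard Gaussian and independent of $z_\phi$, and $M(z')-M(z)=\int_0^\psi\nabla M(z_\phi)^T\dot z_\phi\,d\phi$. Jensen's inequality gives $\E e^{a(M(z')-M(z))}\le e^{a^2L^2\psi^2/2}$ for all real $a$, and the Chernoff bound follows.
\end{proof}

\section{Why the Lasso competitions can be pooled}\label{sec:proof}

We now prove Theorem~\ref{thm:main} through six claims. By rescaling we assume that $\sigma=1$. When a single feature $j\in I$ is under discussion we drop $j$ and $I$ from the notation, and the \emph{other columns} are the columns of $\hX$ that are not copies of $j$.

\subsection{A subspace for each feature}

Let $\cE_j$ be the $q$-dimensional subspace of $\col(\hX)$ that is orthogonal to the other columns. It is spanned by $Y_j$, the $q$ columns of $\hX G^{-1}$ that correspond to the copies of $j$. Let $\Pi_j$ be the projection on $\cE_j$, and let $\PP_j$ and $\E_j$ be conditional on $(I_n-\Pi_j)z$.

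\begin{claim}\label{cl:frame}
If $j$ is null, then $(Z_j^0,\dots,Z_j^d)$ is exchangeable under $\PP_j$. Moreover, $\sum_j\Pi_j\preceq(2q/\eta)I_n$.
\end{claim}

\begin{proof}
The first assertion is the swapping argument of \cite{bc,ek}. By (B1), a permutation of the copies of $j$ extends to an orthogonal map that fixes the other columns and $\col(\hX)^\perp$, and so fixes $\cE_j^\perp$ pointwise. For null $j$ we have $X\beta\in\cE_j^\perp$. The map therefore preserves the conditional law of $y$, and it permutes the scores.

For the second assertion, note that $(Y_j^TY_j)^{-1}$ is a Schur complement in $G$. It is thus dominated by the Gram matrix of the copies, and hence by $qI_q$. So $\|\Pi_jv\|^2\le q\|Y_j^Tv\|^2$ for $v\in\R^n$, where $Y_j^Tv$ lists the least squares coefficients of the copies of $j$ when $v$ is regressed on $\hX^I$. Let $v_0$ and $v_I$ be the projections of $v$ on $\col(X)$ and $U_I$. By (B2), $Y_j^Tv=Y_j^Tv_0+Y_j^Tv_I$. In every batch, regressing $v_0$ gives the coefficients $\Sigma^{-1}X^Tv_0$ on the originals and zero on the knockoffs. Hence
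\[
\sum_j\|Y_j^Tv\|^2\le2\|\Sigma^{-1}X^Tv_0\|^2+2\sum_I\|(G^I)^{-1}(\hX^I)^Tv_I\|^2\le\frac2\eta\Big(\|v_0\|^2+\sum_I\|v_I\|^2\Big),
\]
which is at most $2\|v\|^2/\eta$.
\end{proof}

\subsection{Describing a competition by Lipschitz margins}

An entry time can jump when $y$ moves slightly, so we describe the competition by other quantities. For $k=0,\dots,d$ let
\[
u_k=(X^k)^Ty,\qquad x_k(\tau)=(X^k)^T\big(y-\hX\hat\beta(\tau)\big)+s\hat\beta^k(\tau).
\]
The Lasso optimality conditions and (B1) give, respectively,
\begin{equation}\label{eq:soft}
s\hat\beta^k(\tau)=\operatorname{sign}(x_k(\tau))\,(|x_k(\tau)|-\tau)_+,\qquad x_k(\tau)-x_l(\tau)=u_k-u_l .
\end{equation}

\begin{claim}\label{cl:lip}
Each $x_k$ is $2\eta^{-1/2}$-Lipschitz in $y$ and $(2\sqrt{qp}/\eta)$-Lipschitz in $\tau$. There is a unit vector in $\cE_j$ along which every $x_k(\tau)$ increases at rate at least $\gamma=(\eta/q)^{3/2}/4$.
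\end{claim}

\begin{proof}
Let $\Delta$ denote differences between two Lasso problems. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives
\begin{equation}\label{eq:mono}
\|\hX\Delta\hat\beta\|^2\le(\hX\Delta\hat\beta)^T\Delta y+|\Delta\tau|\,\|\Delta\hat\beta\|_1 .
\end{equation}
If $\Delta\tau=0$, it follows that the fit and the residual both move by at most $\|\Delta y\|$, as is well known \cite{tt}. If $\Delta y=0$, both move by at most $\sqrt{qp/\eta}\,|\Delta\tau|$. Since $\|\Delta\hat\beta\|\le\eta^{-1/2}\|\hX\Delta\hat\beta\|$ and $\eta\le s\le1$, the two Lipschitz bounds follow.

Let $e\in\cE_j$ be the sum of the columns of $Y_j$. Then $(X^k)^Te=1$ for all $k$, and $\|e\|^2\le q/\eta$. Take $\Delta\tau=0$ and $\Delta y=\xi e$ with $\xi>0$. By \eqref{eq:soft} all the $x_k$ change by the same amount $a$, and by the definition of $x_k$ and \eqref{eq:mono},
\[
a=\xi-(X^k)^T\hX\Delta\hat\beta+s\Delta\hat\beta^k,\qquad\|\hX\Delta\hat\beta\|^2\le\xi\sum_k\Delta\hat\beta^k .
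\]
If $a\le0$, then all $\Delta\hat\beta^k\le0$, so $\Delta\hat\beta=0$ and $a=\xi$, a contradiction. Thus $a>0$ and $0\le\Delta\hat\beta^k\le a/s$, which gives $\xi\le a+\sqrt{\xi qa/s}$. This is impossible if $a<s\xi/(4q)$. Hence $a\ge\eta\xi/(4q)$, and $e/\|e\|$ is the required vector.
\end{proof}

For $t\ge0$, the \emph{margins of feature $j$ at $t$} are the following functions of $y$:
\begin{gather*}
F_k^\pm(t)=\sup_{\tau\ge t}\{\pm x_k(\tau)-\tau\},\qquad u_k-u_l\quad(k<l),\\
H_{kl}=\sup_{t'\ge0}\min\{F_k^+(t'),-F_l^-(t')\}\quad(k\ne l).
\end{gather*}
There are at most $2q^2$ of them. Suprema and minima preserve Lipschitz constants and lower bounds on rates of increase. Also, $X^k-X^l$ lies in $\cE_j$ and has norm $\sqrt{2s}$. So Claim~\ref{cl:lip} shows that every margin $M$ has the following properties.
\begin{enumerate}
\item[(M1)] $M$ is $2\eta^{-1/2}$-Lipschitz in $y$ and $(3\sqrt{qp}/\eta)$-Lipschitz in $t$.
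\item[(M2)] $M$ increases at rate at least $\gamma$ along a fixed unit vector $e_M\in\cE_j$.
\end{enumerate}
Put $F_k(t)=\max\{F_k^+(t),F_k^-(t)\}$ and $F(t)=\max_kF_k(t)$.

\begin{claim}\label{cl:signs}
We have $Z^k>t$ if and only if $F_k(t)>0$, and $Z^k\ge t$ implies $F_k(t)\ge0$. If $u_k>u_l$ and $H_{kl}\ne0$, then $Z^k-Z^l$ is nonzero and has the sign of $H_{kl}$.
\end{claim}

\begin{proof}
Let $T_k^\pm=\sup\{\tau\ge0:\pm x_k(\tau)>\tau\}$, so that $Z^k=\max\{T_k^+,T_k^-\}$ by \eqref{eq:soft}. By continuity, $T_k^\pm>t$ if and only if $F_k^\pm(t)>0$, and $T_k^\pm=t>0$ implies $F_k^\pm(t)\ge0$. Since also $F_k(0)\ge0$, the first assertion holds.

Suppose that $u_k>u_l$, so $x_k>x_l$ everywhere. Again by continuity, $T_k^+>T_l^+$ whenever $T_k^+>0$, and $T_l^->T_k^-$ whenever $T_l^->0$. If $H_{kl}>0$, then $T_k^+>t'\ge T_l^-$ for some $t'$, so $Z^k>Z^l$. If $H_{kl}<0$, take $t'=T_k^+$. When $t'>0$ we have $F_k^+(t')\ge0$, which forces $F_l^-(t')>0$. When $t'=0$ we have $x_l(0)<x_k(0)\le0$, with the same conclusion. Thus $T_l^->T_k^+$, and so $Z^l>Z^k$.
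\end{proof}

Consequently, when no margin at $t$ vanishes, the signs of the margins determine the strict order of the $q$ scores and which of them exceed $t$, and no score equals $t$. By (M2) this is the case with $\PP_j$-probability one.

\subsection{Close competitions are rare}

Only a small fraction of the null features may score above $t$. We therefore need close competitions to be rare relative to that fraction. For $h>0$ define
\[
A_j(t)=\{F(t)>0\},\qquad B_j(t)=\{F(t)\ge-h\text{, and }|M|\le h\text{ for some margin $M$ at }t\}.
\]
Thus $A_j(t)$ is the event that some copy of $j$ scores above $t$.

\begin{claim}\label{cl:close}
If $\ell\ge1$, $0<w\le1/(2\ell)$ and $h=\gamma w$, then
\[
\PP_j(B_j(t))\le20q^2\ell w\,\PP_j(A_j(t))+2q^2e^{-\ell^2/2}.
\]
\end{claim}

\begin{proof}
Write $A=A_j(t)$. On a translate of $\cE_j$, the Lasso fit $\hat y^\circ(\tau)$ that uses only the other columns is constant. By uniqueness, $A$ fails exactly when $|(X^k)^T(y-\hat y^\circ(\tau))|\le\tau$ for all $k$ and all $\tau\ge t$. Hence the complement of $A$ in each translate is convex.

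Let $B_M=\{|M|\le h\}$ if $M$ is one of the $F_k^\pm(t)$, and $B_M=A\cap\{|M|\le h\}$ for the remaining margins. These sets cover $B_j(t)$. Fix $M$ and condition further on the line through $y$ in direction $e_M$, parametrized by the standard normal coordinate $\xi=e_M^Tz$. By (M2), $B_M$ meets this line within an interval of length $2w$. Moreover, each point of $B_M$ on the line is within distance $w$ of a half-line contained in $A$. For a point of $A$ this follows from convexity of the complement, and for $M=F_k^\pm(t)$ it follows from (M2), since $\{M>0\}\subset A$.

Let $\varphi$ and $\bar\Phi$ be the normal density and upper tail. If $B_M$ contains a point $\xi$ of the line with $|\xi|\le\ell$, then
\[
\PP(A\mid\text{line})\ge\bar\Phi(|\xi|+w)\ge\frac{\varphi(|\xi|+w)}{|\xi|+w+1}\ge\frac{\varphi(\xi)e^{-\ell w-w^2/2}}{\ell+w+1}\ge\frac{\varphi(\xi)}{5\ell}.
\]
Therefore $\PP(B_M\mid\text{line})\le10\ell w\,\PP(A\mid\text{line})+e^{-\ell^2/2}$. Average over the lines in the translate and sum over $M$.
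\end{proof}

\subsection{The null ranks are balanced above every threshold}

We now fix the parameters:
\[
\theta=\frac{\eps}{60q^2},\quad\ell=C_0\sqrt\Lambda,\quad w=\frac{\theta}{20q^2\ell},\quad h=\gamma w,\quad\psi=\frac{h\sqrt\eta}{4\ell},\quad K=\frac{2q}{\eta}\cot^2\psi .
\]
Let $t_{\max}=\|X\beta\|+\ell$, and let $\cG$ consist of the multiples of $h\eta/(6\sqrt{qp})$ in $[0,t_{\max}]$. Then $|\cG|\le C\ell^2e^{C\Lambda}$, with $C$ not depending on $C_0\ge1$. We can thus choose the absolute constant $C_0$ so that
\begin{equation}\label{eq:ell}
|\cG|\,p^2q^3e^{-\ell^2/2}\le\delta/10 .
\end{equation}
Since $\psi=\eta^2\theta/(320q^{7/2}\ell^2)$ and $\cot\psi\le1/\psi$, we have
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{K\ell^2+2}{\theta}\le\frac{Cq^8\ell^6}{\eta^5\theta^3}\le\frac{Cq^{14}\Lambda^3}{\eta^5\eps^3}.
\end{equation}

For a null feature $j$, a point $t\in\cG$ and ranks $r,r',m\in\{1,\dots,q\}$, define
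\[
g_j=\one\{Z_j^{(m)}>t\}\big(\one\{r_j=r\}-\one\{r_j=r'\}\big),\qquad f_j=\theta g_j-15\theta^2\one_{A_j(t)}+3\theta\one_{B_j(t)} .
\]
The last term will pay for the competitions that change when the noise is refreshed.

\begin{claim}\label{cl:mgf}
$\E_je^{f_j}\le e^{1/p}$.
\end{claim}

\begin{proof}
Write $A=A_j(t)$ and $B=B_j(t)$. Claim~\ref{cl:frame} gives $\E_jg_j=0$, and Claim~\ref{cl:close} with \eqref{eq:ell} gives $\PP_j(B)\le\theta\PP_j(A)+1/p$. As $|g_j|\le\one_A$ and $\theta\le1/15$, we have $|f_j|\le2\theta\one_A+3\theta\one_B\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_je^{f_j}\le1-7\theta^2\PP_j(A)+(3\theta+18\theta^2)\PP_j(B)\le1-7\theta^2\PP_j(A)+5\theta\PP_j(B)\le1+1/p.\qedhere
\]
\end{proof}

Let $N^{>}_{r,m}(T)$ count the null features with $r_j=r$ and $Z_j^{(m)}>T$. Define $N^{\ge}_{r,m}(T)$ in the same way with $Z_j^{(m)}\ge T$, and let $N(T)=\sum_rN^>_{r,q}(T)$ count the null features that have some score above $T$.

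\begin{claim}\label{cl:balance}
With probability at least $1-\delta/2$, for all $T\in[0,t_{\max}]$ and all $r,r',m$,
\[
N^{\ge}_{r,m}(T)\le N^{>}_{r',m}(T)+15\theta N(T)+\Gamma .
\]
\end{claim}

\begin{proof}
Let $y'=X\beta+z'$, with $z'$ as in \eqref{eq:refresh}. Let $\mathcal B$ be the event that some margin of some null feature, at some $t\in\cG$, differs by more than $h/2$ between $y$ and $y'$. By (M1) and Lemma~\ref{lem:rot}, $\PP(\mathcal B)\le4|\cG|pq^2e^{-\ell^2/2}$. By Markov's inequality and \eqref{eq:ell},
\begin{equation}\label{eq:good1}
\PP(\mathcal B\mid y)\le1/p
\end{equation}
except with probability $4\delta/10$. By Claims~\ref{cl:frame} and~\ref{cl:mgf}, Lemma~\ref{lem:sum} applies to the functions $f_j-1/p$. So, except with probability $|\cG|q^3e^{-\ell^2}\le\delta/10$,
\begin{equation}\label{eq:good2}
\sum_{j\text{ null}}\E[f_j(y')\mid y]\le K\ell^2+1\qquad\text{for all }t\in\cG\text{ and all }r,r',m.
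\end{equation}

Fix $y$ satisfying \eqref{eq:good1} and \eqref{eq:good2}, fix $T,r,r',m$, and let $t$ be the grid point nearest to $T$. Off $\mathcal B$, by (M1), each margin at $(T,y)$ is within $h$ of the same margin at $(t,y')$. Evaluating the scores at $y$, put
\[
a_j=\theta\one\{r_j=r,Z_j^{(m)}\ge T\}-\theta\one\{r_j=r',Z_j^{(m)}>T\}-15\theta^2\one\{Z_j^{(q)}>T\}.
\]
We check that $f_j(y')\ge a_j$ off $\mathcal B$, using Claim~\ref{cl:signs}.
\begin{enumerate}
\item If $y'\in B_j(t)$, then $f_j(y')\ge\theta\ge a_j$.
\item If $F(t)<-h$ at $y'$, then $F(T)<0$ at $y$, and $f_j(y')=a_j=0$.
\item Otherwise all the margins at $(t,y')$ exceed $h$ in absolute value. Those at $(T,y)$ are then nonzero with the same signs, so $f_j(y')=a_j$.
\end{enumerate}
On $\mathcal B$ we still have $f_j(y')\ge-2\theta\ge a_j-3\theta$. Sum over the null features and take expectations given $y$. By \eqref{eq:good1} and \eqref{eq:good2}, $\sum_ja_j\le K\ell^2+1+3\theta\le\theta\Gamma$, which is the claim.
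\end{proof}

\subsection{Completing the proof}

Every score is at most the largest absolute inner product of $y$ with one of the $qp$ copies. So, except with probability $qp\,e^{-\ell^2/2}\le\delta/10$, all scores lie in $[0,t_{\max}]$.

Next we account for the randomness of the mirandom map. For given $(c,\lambda)$, let $V^-(T)$ be the number of null knockoff wins with $W_j>T$. Conditional on $y$, it is a sum of independent Bernoulli variables with mean
\[
\bar V^-(T)=\sum_{m>q-i_c}\ \sum_{r\le q-i_\lambda}\pi(m\mid r)N^>_{r,m}(T).
\]
Thus $\E[e^{-aV^-(T)}\mid y]\le\exp(-(a-a^2/2)\bar V^-(T))$ for $a>0$. Taking $a=\eps/2$, we find that
\begin{equation}\label{eq:chernoff}
\bar V^-(T)\le(1+\eps/2)V^-(T)+4\ell^2/\eps
\end{equation}
except with probability $e^{-\ell^2}$. Given $y$, only $qp+1$ values of $T$ and $q^2$ pairs $(c,\lambda)$ need to be checked. So \eqref{eq:chernoff} holds for all of them except with probability $2\delta/10$.

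With probability at least $1-\delta$, these two events and that of Claim~\ref{cl:balance} all hold. Take any $\alpha,c,\lambda$ with $R>0$, let $T$ be the last score $W_j$ in the selected segment, and write $D=15\theta N(T)+\Gamma$. A null feature with $r_j=q$ and $Z_j^{(q)}>T$ is reported, so $N^>_{q,q}(T)\le V$. Claim~\ref{cl:balance} with $r'=m=q$ then gives $N(T)\le q(V+D)$. Since $15q\theta\le1/2$, it follows that
\[
D\le30q\theta V+2\Gamma .
\]
Every false discovery has $r_j=m$ and $Z_j^{(m)}\ge T$ for some $m>q-i_c$. Apply Claim~\ref{cl:balance} with $r=m$, and average over $r'$ with the weights in \eqref{eq:cover}. This gives
\[
V\le\sum_{m>q-i_c}N^\ge_{m,m}(T)\le\frac{c}{1-\lambda}\bar V^-(T)+qD .
\]
All knockoff wins with $W_j>T$ lie in the segment, so \eqref{eq:rule} gives $\frac{c}{1-\lambda}V^-(T)\le\alpha R$. Using \eqref{eq:chernoff}, $c/(1-\lambda)\le q$ and $30q^2\theta=\eps/2$, we conclude that
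\[
V\le(1+\eps/2)\alpha R+\frac{4q\ell^2}{\eps}+\frac\eps2V+2q\Gamma\le(\alpha+\eps)R+R_0,
\]
where the last step uses $V\le R$ and \eqref{eq:Gamma}. This proves Theorem~\ref{thm:main}.\qed

\section{When batching fails}

The proof used the stability of the Lasso and the lower bound on the eigenvalues. We next show that neither can be dropped. In both examples $\sigma=1$, $d=1$, $n=2p$, and each feature is its own batch. Thus $c=\lambda=1/2$, and $W_j$ is the larger of the two scores.

\subsection{Unstable scores can coordinate their wins}

With one batch, any scores can be used that depend only on the Gram matrix and on $\hX^Ty$, and that swap when a feature and its knockoff are swapped \cite{bc}. With many batches this freedom is lost. Our example borrows the modular-sum strategy of hat-guessing puzzles (see \cite{ls} for these puzzles).

\begin{thm}\label{thm:hats}
Let $\Sigma=I_p$, $\beta=0$ and $s_I=1$, so that $\eta=1$. For every integer $k\ge2$ there are scores with the above properties in each batch such that, for every $\alpha\in(0,1)$,
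\[
\liminf_{p\to\infty}\PP\big(V=R\ge p/(2k)\big)\ge1-1/k .
\]
\end{thm}

\begin{proof}
By (B1) and (B2) all $2p$ copies are orthonormal. Hence the variables $a_j^l=\lfloor k\Phi((X_j^l)^Ty)\rfloor$, where $\Phi=1-\bar\Phi$ and $l\in\{0,1\}$, are independent and uniform modulo $k$. Working modulo $k$, set
\[
S_j^l=a_j^l+\sum_{i\ne j}a_i^0,\qquad Z_j^l=\one\{S_j^l\ne0,\ S_j^{1-l}=0\}.
\]
These scores have the required properties. The sum $S_j^0$ is the same for all $j$, and it is nonzero with probability $1-1/k$. On this event no knockoff scores $1$, while the number of originals that score $1$ is binomial$(p,1/k)$. With probability tending to one this number exceeds both $p/(2k)$ and $1/\alpha$, and then all these features are reported.
\end{proof}

Thus, for general scores, the FDR can be arbitrarily close to one, and the term $R_0$ would have to be of the order of the number of batches.

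\subsection{Ill-conditioning can mislead the Lasso}

We next arrange for the null competitions to share a Gaussian factor. Zhang \cite{zhang} showed that such a factor can defeat the knockoff+ threshold. Our task is to produce it from actual Lasso paths.

\begin{thm}\label{thm:ill}
Fix $\alpha\in(0,1)$, a slack $\omega$, and $\varrho\in(0,1-\omega)$. There are models with two non-null features, $1/\eta=O(p^2)$ and $\|X\beta\|=O(p^2)$, for which the Lasso entry scores give
\[
\liminf_{p\to\infty}\PP\big(R\ge(p-2)/2,\ V\ge R-2\big)\ge\bar\Phi\Big(\Phi^{-1}\Big(\frac1{1+\alpha}\Big)\sqrt{\frac{1-\varrho}{\varrho}}\Big).
\]
\end{thm}

For example, with $\alpha=0.05$, $\omega=0.1$ and $\varrho=0.89$, the FDR eventually exceeds $0.27$. Since $\Lambda=O(\log p)$ here, the theorem also shows that $R_0$ must grow polynomially in $1/\eta$.

\begin{proof}
Let $p_0=p-2$ and $\rho=\varrho/(1-\omega)$. Define the $p_0\times p_0$ matrix $\Omega=\nu[(1-\rho)I+\rho\one\one^T]^{-1}$, with $\nu$ chosen so that its diagonal entries are $0.28$. Then $0.28(1-\rho)\le\nu\le0.28$. Let $X_{p-1},X_p$ be orthonormal, let $e_1,\dots,e_{p_0}$ be orthogonal to both and have Gram matrix $\Omega$, and set
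\[
X_j=0.6(X_{p-1}+X_p)+e_j\quad(j\le p_0),\qquad X\beta=A(X_{p-1}+X_p),\qquad A=p_0^2 .
\]
Distinct null features have a common inner product $\chi\in[0.44,0.72]$. The null block of $\Sigma^{-1}$ is $\Omega^{-1}$, and its other two diagonal entries equal $1+0.36\,\one^T\Omega^{-1}\one$. So $\operatorname{tr}\Sigma^{-1}=O(p^2)$, and $1/\eta=O(p^2)$ by \eqref{eq:slack}.

Each null feature has $s=2\nu(1-\omega)$. The variables $D_j=(X_j-X_j^1)^Ty$, $j\le p_0$, are centered and jointly Gaussian with variance $2s$. By (B1) and (B2) their covariances are $s^2(\Sigma^{-1})_{ij}=s^2\rho/\nu$, so their common correlation is $\varrho$.

We now show that $D_j$ decides the competition of $j$. Until a copy of $j$ enters, the path of its batch is the Lasso path on the other $p-1$ features. Consider this path for the noiseless response $X\beta$ and $\tau\ge1.1A$. It gives coefficient zero to the two non-null features, and coefficient
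\[
a(\tau)=\frac{(1.2A-\tau)_+}{1+(p_0-2)\chi}
\]
to each of the other null features. Indeed, the residual then has inner product $\min\{\tau,1.2A\}$ with those null features, and $A-0.6(p_0-1)a(\tau)\in[0,A]$ with the non-null ones. Its inner product with either copy of $j$ is
\[
\min\{\tau,1.2A\}+(1-\chi)a(\tau).
\]
This is at least $1.1A$ throughout, and at $\tau=1.1A$ it exceeds $\tau$ by at least $0.028p_0$. By \eqref{eq:mono}, adding the noise moves the residual by at most $\|z\|=O_P(\sqrt p)$. So with probability tending to one, for every null $j$, a copy enters above $1.1A$ at a time when the residual inner products of both copies are positive. These differ by $D_j$, so the original wins exactly when $D_j>0$.

The fraction of positive $D_j$ converges in law to $\Phi(\xi\sqrt{\varrho/(1-\varrho)})$, where $\xi\sim N(0,1)$. If this fraction exceeds $1/(1+\alpha)$ by a fixed amount, then for large $p$ the entire list satisfies \eqref{eq:rule}, and all original wins are reported. At most two of them are non-null, and the stated bound follows.
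\end{proof}

\section{Discussion}

Batching was proposed as a way to gain power at the cost of a guarantee. We have shown that for Lasso entry scores and well-conditioned designs much of the guarantee survives, however finely the features are divided. The false discovery proportion is at most $\alpha+o(1)$ once the list is much longer than $\log^3p$, whereas a batch-by-batch argument needs it to be much longer than the number of batches.

The proof also indicates which parts of the construction in \cite{ek} matter. The mutually orthogonal subspaces, introduced there for their empirical benefit, give the bound on $\sum_j\Pi_j$ in Claim~\ref{cl:frame}. The choice of score, which affects only power when there is one batch, becomes a matter of validity by Theorem~\ref{thm:hats}. Clustering and a minimum batch size play no role in our bound, although they may well help in small or ill-conditioned problems.

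The result has limitations. Our constants and exponents are far too large to give numerical guarantees at the sizes simulated in \cite{ek}. The bound says nothing about short lists, so it is compatible with the small FDR excess observed there with a single true feature. We also analyze exact entry times, rather than their approximation on a grid of penalties.

Two questions remain open. The first is whether some slack is needed: Emery and Keich take $s_I=s_0(I)$, which our theorem covers only when the resulting Gram matrices are nonsingular. The second is whether, for fixed $d$ and $\eta$, the term $R_0$ can be made independent of $p$, so that any diverging number of discoveries would suffice.

\end{document}
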